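\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\spn}{span}

\title{Lie brackets determine the minimax rates for the Hurst indices of a rough differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

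\begin{document}
\maketitle

\begin{abstract}
An elliptic differential equation driven by independent fractional Brownian motions with Hurst indices $H_1,\dots,H_d\in(1/3,1)$ is observed at $n$ equidistant times. The drift is unknown, the noise level is fixed or small, and the vector fields need not commute. For generic starting points and Hurst vectors we determine the minimax rate for every $H_k$, up to a factor $n^{o(1)}$. The rate is given by an explicit formula in terms of the linear relations between the vector fields and their Lie brackets. It is $n^{-1/2}$ for commuting fields. In general the unobserved L\'evy areas act as a measurement error, and the exponent can be arbitrarily close to $1/6$.
\end{abstract}

\section{Introduction}
Consider the $d$-dimensional equation
\begin{equation}\label{SDE}
X_t=x_0+\int_0^tb(X_s)\,ds+\eps\sum_{i=1}^d\int_0^tV_i(X_s)\,dB^i_s,\qquad t\in[0,1].
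\end{equation}
Here $B^1,\dots,B^d$ are independent fractional Brownian motions with Hurst vector $H=(H_1,\dots,H_d)\in(1/3,1)^d$, and the integrals are rough integrals against the canonical geometric lift. The matrix $\sigma=(V_1,\dots,V_d)$ is known and invertible. The level $\eps\in(0,1]$ is known and may tend to zero. We observe $X_{1/n},X_{2/n},\dots,X_1$ and want to estimate $H$ without knowing $b$.

Nakajima \cite{Nak} developed a small noise likelihood theory for the drift of \eqref{SDE} with $H_i\in(1/3,1/2)$. In that work $H$ is known, the whole path is observed, and $[V_i,V_j]=0$. The last condition removes the L\'evy areas when the noise is recovered from $X$. To use such a likelihood one must first estimate $H$ from a sample. Does commutativity only simplify the proofs, or does it change how much a sample says about the noise?

We show that it changes the optimal rate of convergence, and we compute the rate. Theorem \ref{main} attaches to each component an explicit effective sample size $n_k\in[n^{1/3},n]$, and states that the minimax rate for $H_k$ is $n_k^{-1/2}n^{o(1)}$. For instance, let $d=3$, $\eps=1$ and $H_1<H_2<H_3$, and suppose that $V_1,V_2,[V_1,V_2]$ are linearly independent. Then $n_1=n_2=n$, while
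\begin{equation}\label{three}
n_3=\begin{cases}
n,& H_3\le H_1+H_2,\\
n^{1-4(H_3-H_1-H_2)},& H_1+H_2<H_3\le 3/4,\\
n^{(2H_1+2H_2-1)/(2H_3-1)},& H_3>\max(H_1+H_2,\,3/4).
\end{cases}
\end{equation}
The fields
\[
V_1=\partial_3,\qquad V_2=\cos x_3\,\partial_1+\sin x_3\,\partial_2,\qquad V_3=-\sin x_3\,\partial_1+\cos x_3\,\partial_2
\]
are of this kind. They satisfy $\sigma\sigma^*=\mathrm{Id}$, as for additive noise, and the observations are exact. Yet near $H=(0.35,0.40,0.95)$ the optimal rate for $H_3$ is $n^{-5/18+o(1)}$. On the other hand, $n_k=n$ whenever $H_k\le2/3$. So in the range of \cite{Nak} the whole Hurst vector can be estimated at rate $n^{-1/2+o(1)}$ without commutativity.

For a directly observed fractional Brownian motion, quadratic variations give the rate $n^{-1/2}$ (Istas and Lang \cite{IL}), and this is optimal (Brouste and Fukasawa \cite{BF}). Scalar equations are treated by Berzin and Le\'on \cite{BL} and by Kubilius and Mishura \cite{KM}, and particle systems by Amorino, Puel and Shevchenko \cite{APS}. Several distinct indices have been estimated in Gaussian models \cite{AD,AM,AC}. A recent account of inference for fractional diffusions is \cite{ABP}. We know of no earlier minimax result for distinct Hurst indices in a non-commutative equation.

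Slower rates are known when the fractional process is latent or is corrupted by an external noise. See Gloter and Hoffmann \cite{GH}, Chong et al.\ \cite{CHLRS}, Chigansky and Kleptsyna \cite{CK}, and Chong, Delerue and Mies \cite{CDM}. The two slow regimes in \eqref{three} have Gaussian analogues in the last two papers, and the threshold $3/4$ goes back to Cheridito \cite{Che}. In \eqref{SDE} the corrupting noise is produced by the equation itself. It is not Gaussian, it depends on the observed increments, and its direction depends on the state. That L\'evy areas limit the accuracy of numerical schemes is known from Clark and Cameron \cite{CC} and Neuenkirch and Shalaiko \cite{NS}.

Our estimator projects out the dominant noises, computes quadratic variations on a suitable scale, and extracts $H_k$ by Prony's annihilating filter. Its analysis uses the discrete rough path method of Liu and Tindel \cite{LT}. The main new step is the lower bound. We compensate a perturbation of $B^k$ by changing the noises, in particular their areas between observation times, so that every observation stays exactly the same. As in Gobet \cite{Gob}, integration by parts then produces a score. To get the sharp rate this must be done twice, and separately on every scale.

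Section 2 collects facts about rough paths. Section 3 contains a priori estimates for weighted sums. In Section 4 we define $n_k$, construct the estimator and state the theorem. Sections 5 and 6 prove the upper and the lower bound.

\section{Preliminaries}
\begin{assumption}\label{A1}
The matrix $\sigma$ belongs to $C_b^\infty$ and has a bounded inverse. The drift belongs to a bounded subset $\mathfrak B$ of $C_b^\infty$ containing $0$. For some known integer $D\ge0$ we have $n^{-D}\le\eps\le1$.
\end{assumption}

\begin{notation}
We write $y_{s,t}=y_t-y_s$, $\Delta=1/n$ and $t_l=l\Delta$. The intervals $[t_l,t_{l+1}]$ are called cells. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are uniform in $n$, $\eps$, $b\in\mathfrak B$ and $H$ in compact subsets of $(1/3,1)^d$. For a random variable $F$, the relation $F\prec a$ means that $\|F\|_{L^p}\lesssim n^\eta a$ for all $p<\infty$ and $\eta>0$.
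\end{notation}

Put $B^0_t=t$, $H_0=1$ and $V_0=b$. For a word $w=i_1\cdots i_p$ in the letters $0,\dots,d$, let $|w|=p$ and $V_w=V_{i_1}\cdots V_{i_p}$. Let $\langle w\rangle$ be the number of nonzero letters, and let $m(w)\in\N^{d+1}$ count the occurrences of each letter. We set $H\cdot m=\sum_{i=0}^dH_im_i$. The iterated integrals of $B$ are denoted by $\BB^w_{s,t}$, and $A^{ij}=(\BB^{ij}-\BB^{ji})/2$ is the L\'evy area. The following facts are standard; see \cite{CQ} and \cite[Chapters 10 and 15]{FV}.

\begin{prop}\label{facts}
Let $1/3<\alpha<\min(1/2,H_1,\dots,H_d)$.
\begin{enumerate}
\item[(a)] The polygonal interpolations of $B$ converge to its lift in $\alpha$-H\"older rough path distance, in every $L^p$. One has $\|\BB^w_{s,t}\|_{L^p}\lesssim|t-s|^{H\cdot m(w)}$. For $|w|\le2$ the same bound holds uniformly for the interpolations. The zero rough path lies in the support of the lift of $(B^1,\dots,B^d)$.
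\item[(b)] $\BB^w_{s,t}$ is an $L^2$-limit of polynomials in the increments of $B$ on $[s,t]$ that are homogeneous of degree $m_i(w)$ in $B^i$. The family $(\BB^w_{u+cs,u+ct})$ has the law of $(c^{H\cdot m(w)}\BB^w_{s,t})$.
\item[(c)] The solution is a continuous function of the rough path, and its $\alpha$-H\"older seminorm is bounded by a polynomial in the rough path norm. If $f(x,y)$ and all its derivatives are $O(1+|y-x|)$, then for every $K$
\begin{equation}\label{taylor}
\Big\|f(X_s,X_t)-\sum_{|w|\le K}\eps^{\langle w\rangle}(V_wf)(X_s,X_s)\,\BB^w_{s,t}\Big\|_{L^p}\lesssim|t-s|^{(K+1)/3},
\end{equation}
where $V_w$ acts on the second variable.
\end{enumerate}
\end{prop}

We also use the sewing lemma \cite{FH} on a uniform grid. If $\|\Xi_{u,t}-\Xi_{u,v}-\Xi_{v,t}\|\le a|t-u|^\gamma$ for grid points $u<v<t$ and some $\gamma>1$, then the sum of $\Xi$ over the grid steps in $[u,t]$ differs from $\Xi_{u,t}$ by $O(a|t-u|^\gamma)$. For multiple Wiener integrals $\cI$, their product formula and the equivalence of their moments, see \cite{Nua}.

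\section{A priori estimates for weighted sums}
Let $\mathcal H^i$ be the completion of the step functions on $\R$ under
\[
\|f\|^2=\mathrm{Var}\int f\,dB^i=\int|\hat f(\xi)|^2\,\mathsf f_{H_i}(\xi)\,d\xi,\qquad \mathsf f_{H_i}(\xi)=c_{H_i}|\xi|^{1-2H_i}.
\]
Fix $\ell$ with $\Delta\lesssim\ell\le1$. In this section $s,s',u,t$ lie in $\ell\N$, and $\sum_s$ runs over those $s$ with $s+\ell\le1$. Let $E^i_s\subset\mathcal H^i$ be the closed span of the indicators of subintervals of $[s,s+\ell]$. The next lemma shows that $f\mapsto\int f$ is continuous on $E^i_s$. Let $\mathring E^i_s$ be its kernel. We call these \emph{local spaces}, and give them the exponents
\[
\theta=\theta_i:=\min(H_i,1-H_i)\ \text{ for }E^i_s,\qquad\theta=\min(H_i,1/2)\ \text{ for }\mathring E^i_s.
\]
The following is a form of the local independence of fractional Brownian motion \cite{NoS}.

\begin{lemma}\label{angle}
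Let $f\in E^i_s$ and $f'\in E^i_{s'}$ have norm one, let $u<s$, and put $p=1+|s-s'|/\ell$. Then
\[
\Big|\int f\Big|\lesssim\ell^{1-H_i},\qquad|\langle f,f'\rangle|\lesssim p^{2H_i-2}.
\]
For either kind of local space, with its exponent $\theta$,
\[
|\langle f,f'\rangle|\lesssim p^{-2\theta},\qquad|\langle f,1_{[u,s]}\rangle|\lesssim\ell^\theta|s-u|^{H_i-\theta}.
\]
If $H_i<1/2$, then $\langle f,1_{[u,s]}\rangle=\kappa(f)+O(\ell^{1-H_i}|s-u|^{2H_i-1})$, where $\kappa(f)=O(\ell^{H_i})$ is the limit as $u\to-\infty$.
\end{lemma}
\begin{proof}
By scaling let $\ell=1$ and $s=0$. The Cauchy--Schwarz inequality gives $\int|\hat f|(1+|\xi|)^{-2}d\xi\lesssim1$. So $f$ is a distribution on $[0,1]$ whose action is bounded by the $C^2$ norm of the test function near $[0,1]$. Likewise the action of $f\otimes f'$ is bounded by a $C^4$ norm. For separated supports, the inner product is the action on $H_i(2H_i-1)|x-y|^{2H_i-2}$. This gives the bound $p^{2H_i-2}$. If $\int f=0$, we may subtract a constant from this kernel and get $p^{2H_i-3}$. Similarly,
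\[
\langle f,1_{[u,0]}\rangle=\langle f,1_{[-1,0]}\rangle+H_i(2H_i-1)\int_1^{|u|}f\big((\cdot+y)^{2H_i-2}\big)\,dy.
\]
The integrand is $O(y^{2H_i-2})$, and $O(y^{2H_i-3})$ if $\int f=0$. The remaining claims follow.
\end{proof}

Call a process $G$ on $[0,1]$ \emph{controlled} if there is a process $G'$ such that, in every $L^p$,
\[
\|G_x\|+\|G'_x\|\lesssim1,\qquad\|G'_{x,y}\|\lesssim|y-x|^{1/3},\qquad\|G_{x,y}-G'_xB_{x,y}\|\lesssim|y-x|^{2/3}.
\]
The processes $g(X)$ with $g\in C_b^\infty$ and $\BB^w_{0,\cdot}$ are controlled.

\begin{lemma}\label{weighted}
Let $G$ be controlled. Let $f_s$ lie in a tensor product of local spaces at $s$, whose kinds do not depend on $s$ and whose exponents have sum $\theta_*$. If $\|f_s\|\le a$, then
\[
\ell\sum_{u\le s<t}G_s\,\cI(f_s)\prec a\,\ell^{\min(\theta_*,1/2)},\qquad 0\le u<t\le1.
\]
\end{lemma}
\begin{proof}
Put $\vartheta=\min(\theta_*,1/2)$ and
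\[
I_{u,t}=\ell\sum_{u\le s<t}\cI(f_s),\qquad J^i_{u,t}=\ell\sum_{u\le s<t}B^i_{u,s}\,\cI(f_s).
\]
Operator norms multiply under tensor products, so Lemma \ref{angle} gives $|\langle f_s,f_{s'}\rangle|\lesssim a^2p^{-2\theta_*}$. Summing over $s,s'$ yields
\begin{equation}\label{Ibound}
I_{u,t}\prec a\ell^\vartheta|t-u|^{1-\vartheta}.
\end{equation}
This also holds for an empty tensor product, with $\vartheta=0$. We claim that
\begin{equation}\label{Jbound}
J^i_{u,t}\prec a\ell^\vartheta|t-u|^{1-\vartheta+H_i}.
\end{equation}
By the product formula, $B^i_{u,s}\cI(f_s)$ is $\cI(1_{[u,s]}\otimes f_s)$ plus contractions. The first part satisfies \eqref{Jbound} by the same covariance bound. A contraction that removes a factor of exponent $\theta$ has norm $O(a\ell^\theta|t-u|^{H_i-\theta})$ and lies in the product of the other factors. We apply \eqref{Ibound} to it. Since $\theta+\min(\theta_*-\theta,1/2)\ge\vartheta$ and $\ell\le t-u$, this proves \eqref{Jbound}.

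Let $\Xi_{u,t}=G_uI_{u,t}+G'_uJ_{u,t}$. On one grid step it equals $\ell G_s\cI(f_s)$. Moreover
\[
\Xi_{u,t}-\Xi_{u,v}-\Xi_{v,t}=-(G_{u,v}-G'_uB_{u,v})I_{v,t}-G'_{u,v}J_{v,t}\prec a\ell^\vartheta|t-u|^{7/6}.
\]
The sewing lemma finishes the proof.
\end{proof}

In the chaoses of order zero and one we need the leading terms as well. Compare \cite{NNT} for weighted power variations.

\begin{lemma}\label{first}
Let $g\in C_b^\infty$, and let $f_s$ be the translates of some $f\in E^i_0$ with $\|f\|\le a$. Put $R_\ell=\sum_sg(X_s)B^i_{s,s+\ell}$.
\begin{enumerate}
\item[(a)] $\ell\sum_sg(X_s)-\int_0^1g(X_x)dx\prec\ell^{1/2}$.
\item[(b)] If $H_i<1/2$, then $\ell\sum_sg(X_s)\cI(f_s)-\eps\kappa(f)\int_0^1V_ig(X_x)dx\prec a\ell^{1/2}$.
\item[(c)] If $H_i\ge1/2$, then $\ell\sum_sg(X_s)\cI(f_s)-(\int f)R_\ell\prec a\ell^{1/2}$ and $R_{2\ell}-R_\ell\prec\ell^{H_i-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
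For $x\in[s,s+\ell]$ we have, in every $L^p$,
\begin{equation}\label{lin}
g(X_x)-g(X_s)=\eps\sum_{j=1}^dV_jg(X_s)B^j_{s,x}+O(\ell^{2/3}).
\end{equation}
Integrate over $x$ and apply Lemma \ref{weighted}. Since $H_j+\theta_j>2/3$, we get (a).

For (b), the covariances decay like $p^{2H_i-2}\le p^{-1}$. Thus \eqref{Ibound} and \eqref{Jbound} hold with $\vartheta=1/2$, except for the deterministic contraction in $J^i$. By Lemma \ref{angle} that contraction equals
\[
\kappa(f)(t-u)+O(a\ell^{1-H_i}|t-u|^{2H_i}).
\]
Hence $J^i_{u,t}-\kappa(f)(t-u)$ satisfies \eqref{Jbound} with $\vartheta=1/2$. Repeat the sewing argument with this in place of $J^i$, and use (a).

For (c), subtract $\ell^{-1}(\int f)1_{[s,s+\ell]}$ from $f_s$. The difference lies in $\mathring E^i_s$ and has norm $O(a)$, so Lemma \ref{weighted} gives the first claim. Up to one boundary term,
\[
R_\ell-R_{2\ell}=\sum_{s\in2\ell\N}\big(g(X_{s+\ell})-g(X_s)\big)B^i_{s+\ell,s+2\ell}.
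\]
Insert \eqref{lin}. The remainder and the terms with $H_j\ge1/2$ contribute $O(\ell^{H_i-1/2})$ by the triangle inequality. If $H_j<1/2$, then $j\ne i$, and Lemma \ref{weighted} gives the bound $\ell^{2H_j+H_i-1}\le\ell^{H_i-1/2}$.
\end{proof}

\section{Construction of the estimator}
A \emph{source} is an index $i\in\{1,\dots,d\}$ or a pair $(i,j)$ with $1\le i<j\le d$. Its direction is
\[
c_i=e_i,\qquad c_{ij}(x)=\sigma(x)^{-1}[V_i,V_j](x).
\]
We use the notation $c_{ij}$ for $i>j$ too.

\begin{assumption}\label{A2}
For every set $S$ of sources, the rank of $(c_q(x))_{q\in S}$ is constant near $x_0$.
\end{assumption}
For every $\sigma$, this holds for an open dense set of starting points. It holds at all points for commuting fields and for the example in the introduction.

\begin{definition}
For $h\in[\Delta,1]$, the \emph{amplitudes} of the sources are
\[
a_i(h)=h^{H_i},\qquad a_{ij}(h)=\eps\,(h/\Delta)^{1/2}\Delta^{H_i+H_j}.
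\]
The \emph{masking level} and the \emph{effective sample size} of the $k$th component are
\begin{align}
M_k(h)&=\max\big\{a:\ e_k\in\spn\{c_q(x_0):a_q(h)\ge a\}\big\},\nonumber\\
n_k&=\max_{\Delta\le h\le1}\ \frac1h\Big(\frac{h^{H_k}}{M_k(h)}\Big)^4.\label{nk}
\end{align}
\end{definition}
The number $a_{ij}(h)$ is the size of $\eps$ times the sum of the areas of $h/\Delta$ consecutive cells. Clearly
\begin{equation}\label{basic}
M_k(h)\ge h^{H_k},\qquad a_{ij}(h)\le h^{H_i+H_j},\qquad a_{ij}(h)\le h^{1/2}\Delta^{1/6}.
\end{equation}
If no pair has amplitude above $h^{H_k}$, then $M_k(h)=h^{H_k}$. Taking $h=n^{-1/3}$ shows that $n^{1/3}\le n_k\le n$. Taking $h=\Delta$ shows that $n_k=n$ if $H_k\le2/3$.

Fix $k$. To each set $S$ of sources with $e_k\notin\spn\{c_q(x_0):q\in S\}$ we attach $\lambda^S\in C_b^\infty(\R^d,\R^d)$ such that
\[
\lambda^S\cdot c_q\equiv0\quad(q\in S),\qquad\lambda^S_k=1\text{ near }x_0.
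\]
If $S$ contains no pair, we take $\lambda^S=e_k$. Otherwise we project $e_k$ onto the orthogonal complement of $(c_q(x))_{q\in S}$, normalize, and multiply by a cutoff function. The result is smooth by Assumption \ref{A2}.

The increments of the noise are approximated by the trapezoidal rule
\[
\psi(x,y)=\tfrac12\big(\sigma(x)^{-1}+\sigma(y)^{-1}\big)(y-x).
\]
To second order this is the expression used in \cite{Nak}. Differentiating the identity $\sigma^{-1}V_j=e_j$ gives
\begin{equation}\label{psi}
V_i\psi(x,x)=e_i,\qquad V_iV_j\psi(x,x)=\tfrac12c_{ij}(x),\qquad1\le i,j\le d.
\end{equation}
Put $K=12D+20$. A \emph{scale} is a number $h=N\Delta\le n^{-1/4}$ with $N$ a power of two. For a scale $h$, a field $\lambda$ and $j\ge0$, let $\ell_j=(K+2)2^jh$ and $s_l=s+l2^j\Delta$. Define
\begin{align*}
Z_s&=\frac1\eps\sum_{p=0}^{K+1}(-1)^p\binom{K+1}{p}\sum_{l=pN}^{(p+1)N-1}\lambda(X_{s_l})\cdot\psi(X_{s_l},X_{s_{l+1}}),\\
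Q_j(h,\lambda)&=\ell_j\sum_{s\in\ell_j\N,\ s+\ell_j\le1}Z_s^2.
\end{align*}
Let $\cM(\lambda)$ consist of the $m\in\N^{d+1}$ with $\sum_im_i\le4K+1$ for which $m_1,\dots,m_d$ are even and not all zero, omitting $2e_i$ whenever $\lambda_i\equiv0$. The estimator is built in three steps.
\begin{enumerate}
\item Let $h_*$ be the largest scale. Let $\tilde H_i$ be the projection onto $[1/3,1]$ of
\[
\tfrac12\log_2\big(Q_1(h_*,e_i)/Q_0(h_*,e_i)\big),
\]
with $\tilde H_i=1/2$ if this is undefined.
\item Compute the amplitudes with $\tilde H$ in place of $H$. Choose a scale $h$ that maximizes the expression in \eqref{nk}. Put $S=\{q:a_q(h)>M_k(h)\}$ and $\lambda=\lambda^S$.
\item Let $\mathsf S$ be the shift $j\mapsto j+1$, and $p_{H'}(z)=\prod_{m\in\cM(\lambda)}(z-2^{H'\cdot m})$. Let $\hat H_k$ be the $k$th coordinate of a measurable minimizer of
\begin{equation}\label{contrast}
H'\longmapsto\max_{0\le j\le\#\cM(\lambda)}\big|\big(p_{H'}(\mathsf S)Q(h,\lambda)\big)_j\big|\qquad\text{over }|H'-\tilde H|\le1/\log n.
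\end{equation}
\end{enumerate}

We call $H$ \emph{non-resonant for $k$} if $H_k<2/3$, or if $H_k$ differs from all the numbers $H_i$ $(i\ne k)$, $H_i+H_j$ and $H_i+1/2$, where $1\le i,j\le d$. The resonant vectors lie in finitely many hyperplanes.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, let $1\le k\le d$ and $\eta_0>0$.
\begin{enumerate}
\item[(i)] For every $p<\infty$ and every compact set $\mathcal K\subset(1/3,1)^d$ of vectors that are non-resonant for $k$,
\[
\lim_{n\to\infty}\ \sup_{H\in\mathcal K,\ b\in\mathfrak B}E_{H,b}\big|n^{-\eta_0}\,n_k^{1/2}\,(\hat H_k-H_k)\big|^p=0.
\]
\item[(ii)] For every $H\in(1/3,1)^d$, put $\epsilon_n=n^{-\eta_0}n_k^{-1/2}$ and $H'=H+\epsilon_ne_k$. Then
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \max_{H''\in\{H,H'\}}P_{H'',0}\big(|T_n-H''_k|\ge\epsilon_n/2\big)>0,
\]
where the infimum is over all measurable functions of $X_{t_1},\dots,X_{t_n}$.
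\end{enumerate}
\end{theorem}
Thus the lower bound holds even if the drift and all the other Hurst indices are known.

\begin{cor}
\begin{enumerate}
\item[(a)] If the fields commute, or if $\eps\le n^{-1/3}$, then $n_k=n$ for every $k$.
\item[(b)] Let $\eps=1$. If
\[
V_k(x_0)\notin\spn\big(\{V_i(x_0):H_i<H_k\}\cup\{[V_i,V_j](x_0):H_i+H_j<H_k\}\big),
\]
then $n_k=n$. Otherwise $n_k\le n^{1-c}$ for some $c>0$.
\item[(c)] Let $d=3$ and $H_1<H_2<H_3$, and let $V_1,V_2,[V_1,V_2]$ be independent at $x_0$. Put $\rho=\eps^{-1}n^{H_1+H_2-H_3}$. Then $n_1=n_2=n$. Moreover $n_3=n$ if $\rho\ge1$, and $n_3=n\rho^{\min(4,\,2/(2H_3-1))}$ if $\rho<1$.
\end{enumerate}
\end{cor}
\begin{proof}
In (a) and in the first case of (b) we have $M_k(\Delta)=\Delta^{H_k}$. In the second case of (b), $M_k(h)\ge M_k(\Delta)\ge\Delta^{H_k-2c}$ for some $c>0$. Treat $h\le\Delta^{1-c}$ and $h>\Delta^{1-c}$ separately in \eqref{nk}.

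In (c), \eqref{basic} gives $M_i(h)=h^{H_i}$ for $i=1,2$ and $M_3(h)=\max(h^{H_3},a_{12}(h))$. So $n_3$ is the maximum of $nN^{-1}\min(1,\rho N^{H_3-1/2})^4$ over $N\in[1,n]$.
\end{proof}

\begin{remark}
The theorem identifies the polynomial order of the risk. It does not identify logarithmic factors or a limit law, and no upper bound is claimed at resonant vectors.
\end{remark}

\section{Proof of Theorem \ref{main}(i)}
Call $\lambda\in C_b^\infty$ \emph{admissible} if it is constant, or if $\lambda_i\equiv0$ whenever $H_i\le2/3$. The proof rests on the fact that $Q_j$ is nearly a finite sum of geometric sequences.

\begin{lemma}\label{core}
Let $h$ be a scale and $\lambda$ admissible. Let $L$ be the maximum of $h$ and the amplitudes $a_q(h)$ with $\lambda\cdot c_q\not\equiv0$. There are random variables $\Gamma_m$ such that, for each fixed $j$,
\[
Q_j(h,\lambda)-\sum_{m\in\cM(\lambda)}\Gamma_m2^{jH\cdot m}\prec L^2h^{1/2}.
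\]
Moreover $\Gamma_{2e_i}=\gamma(H_i)h^{2H_i}\int_0^1\lambda_i(X_t)^2dt$, where $\gamma$ is continuous and positive.
\end{lemma}
\begin{proof}
\emph{Step 1: expansion of $Z_s$.} Apply \eqref{taylor} to $\psi(X_{s_l},X_{s_{l+1}})$, and then to the resulting coefficients on $[s,s_l]$. The total remainder is $O(\eps^{-1}nh^{(K+1)/3})=O(h^3)$. Up to this remainder, $Z_s$ is a finite sum of terms $g(X_s)F_s$, where
\[
g=V_v(\lambda\cdot\psi_w),\qquad\psi_w(x)=V_w\psi(x,x),\qquad F_s=\eps^{\langle vw\rangle-1}\sum_l\mathsf w_l\,\BB^v_{s,s_l}\BB^w_{s_l,s_{l+1}}.
\]
Here $|v|\le K$, $1\le|w|\le K$, and $\mathsf w_l$ are the signed binomial weights in $Z_s$. We call $F_s$ an \emph{atom} of degree $m(vw)$, and we discard atoms with $g\equiv0$. Atoms with $\langle vw\rangle=0$ vanish, because the weights annihilate polynomials of degree at most $K$. So no negative power of $\eps$ remains. By \eqref{psi}, the words $w$ consisting of two nonzero letters combine into $\sum_{i<j}(\lambda\cdot c_{ij})A^{ij}$. There are three types of atoms.

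\emph{Type I:} $v$ is empty and $w=i$. Then $g=\lambda_i$, and $F_s$ is a Wiener integral with kernel in $\mathring E^i_s$, where $\ell=\ell_j$. Its variance is $\gamma(H_i)(2^jh)^{2H_i}\lesssim L^2$.

\emph{Type II:} $v$ is empty and $w$ is an area $A^{ii'}$ with $H_i+H_{i'}<1$. Both indices are then below $2/3$, so $\theta_i,\theta_{i'}>1/3$. Rescale the block to $[0,1]$ and apply Lemma \ref{weighted}. This gives $F_s\prec a_{ii'}(h)\le L$.

\emph{Type III:} all other atoms. Such an atom has at least two letters, and we claim that its degree $m$ satisfies
\begin{equation}\label{III}
H\cdot m\ge1,\qquad F_s\prec h^{H\cdot m}\le Lh^{H\cdot m-1}.
\end{equation}
If $H\cdot m(w)\ge1$, this follows from the triangle inequality. If $w$ is an area with $H\cdot m(w)<1$ and $v$ is not empty, it follows from scaling and Lemma \ref{weighted} with $G=\BB^v$. Finally let $w=i\ge1$ and let $v$ be nonempty. Then $\lambda_i$ is not constant, so $H_i>2/3$. After scaling, the sewing lemma applies to $\BB^v_{0,u}B^i_{u,t}$ and gives \eqref{III}.

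Define the \emph{excess} $e$ of an atom as $H\cdot m-1$ for type III, and as $0$ otherwise. In all cases $F_s\prec Lh^e$.

\emph{Step 2: products of atoms.} Up to a negligible error, $Q_j$ is a finite sum of terms $\ell_j\sum_sg(X_s)F_sF'_s$, with $g\in C_b^\infty$ and atoms $F,F'$. Let $m$ be their total degree and $e,e'$ their excesses. Expand each atom into chaoses and use the product formula. Then $F_sF_s'$ is a finite sum of integrals $\cI(f_s)$, where $f_s$ lies in a tensor product of local spaces and $\|f_s\|\prec L^2h^{e+e'}$. The number of factors in component $i$ has the parity of $m_i$. Each factor comes from its own letter of one of the two atoms, and a factor coming from type I is $\mathring E^i_s$.

Suppose that an atom supplies $r$ factors. We claim that its excess plus the exponents of these factors is at least $\min(r,2)/3$. This is clear if all these exponents are at least $1/3$. Otherwise the atom is of type III and supplies a factor $i$ with $H_i>2/3$. Then $e+\theta_i$ is the sum of the Hurst indices of its other letters, so it exceeds $1/3$. If the atom supplies a second factor $i'$, then $e+\theta_i+\theta_{i'}\ge H_{i'}+\theta_{i'}>2/3$. This proves the claim.

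If $f_s$ has at least two factors, it follows that $e+e'+\min(\theta_*,1/2)\ge1/2$. By Lemma \ref{weighted} its contribution is $\prec L^2h^{1/2}$.

For the other kernels we use Lemma \ref{first}, again with errors $\prec L^2h^{1/2}$. The dependence on $j$ is given by Proposition \ref{facts}(b).
\begin{itemize}
\item With no factor, $f_s$ is a number proportional to $2^{jH\cdot m}$. It multiplies $\int_0^1g(X_t)dt$.
\item With one factor $i$ and $H_i<1/2$, the number $\kappa(f)$ is proportional to $2^{jH\cdot(m+e_i)}$. It multiplies $\eps\int_0^1V_ig(X_t)dt$.
\item With one factor $i$ and $H_i\ge1/2$, the number $\int f$ is proportional to $2^{jH\cdot(m-e_i+e_0)}$. It multiplies $R_{\ell_j}$. We may replace this by $R_{\ell_0}$, because $|\int f|\lesssim\|f\|h^{1-H_i}$.
\end{itemize}
By parity, all these multi-indices belong to $\cM(\lambda)$. The index $2e_i$ arises only from the mean square of the type I atom with $w=i$. This gives the formula for $\Gamma_{2e_i}$.
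\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
First take $h=h_*\asymp n^{-1/4}$ and $\lambda=e_i$. By \eqref{basic} and \eqref{III}, every atom other than the single type I atom is $\prec h$. Lemma \ref{weighted} therefore gives
\[
\frac{Q_j(h_*,e_i)}{\gamma(H_i)(2^jh_*)^{2H_i}}-1\prec h_*^{1/2}+h_*^{1-H_i}.
\]
So the event $|\tilde H-H|\le1/\log n$ fails with probability smaller than any power of $1/n$. As $\hat H_k$ is bounded, we may work on this event.

There the estimated and true amplitudes agree up to constant factors. The maximum in \eqref{nk} is attained at some $h\le n^{-1/3}$. Hence the selected pair $(h,\lambda)$ satisfies
\begin{equation}\label{select}
L^2h^{1/2}\lesssim M_k(h)^2h^{1/2}\lesssim h^{2H_k}n_k^{-1/2}.
\end{equation}
If $S$ contains a pair, then by \eqref{basic} it contains every $i$ with $H_i\le2/3$, for large $n$. Thus $\lambda$ is admissible. Since $k\notin S$, this also shows that $\lambda=e_k$ when $H_k\le2/3$. There are only $O(\log n)$ possible pairs $(h,\lambda)$, so Lemma \ref{core} remains valid for the selected one.

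The polynomial $p_H(\mathsf S)$ annihilates the geometric sequences in Lemma \ref{core}. So the contrast \eqref{contrast} is $\prec L^2h^{1/2}$ at $H$, and hence also at the minimizer $H'$. Put
\[
\tilde p(z)=\prod_{m\in\cM(\lambda)\setminus\{2e_k\}}(z-2^{H\cdot m}).
\]
Applying $\tilde p(\mathsf S)$ to $p_{H'}(\mathsf S)Q$ and using Lemma \ref{core} again, we get
\begin{equation}\label{prony}
\Gamma_{2e_k}\,\tilde p(4^{H_k})\,p_{H'}(4^{H_k})\prec L^2h^{1/2}.
\end{equation}
The only $m\in\cM(\lambda)$ with $H\cdot m<2$ have the form $2e_i$, $2e_i+2e_j$ or $e_0+2e_i$. By non-resonance and compactness, $|H\cdot m-2H_k|\gtrsim1$ for all $m\in\cM(\lambda)\setminus\{2e_k\}$. As $|H'-H|\le2/\log n$, it follows that
\[
|\tilde p(4^{H_k})|\gtrsim1,\qquad|p_{H'}(4^{H_k})|\gtrsim|\hat H_k-H_k|.
\]
Finally, $\lambda_k=1$ near $x_0$, and the H\"older seminorm of $X$ has all moments. Hence $h^{2H_k}/\Gamma_{2e_k}\prec1$. Now \eqref{select} and \eqref{prony} give $\hat H_k-H_k\prec n_k^{-1/2}$.
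\end{proof}

\section{Proof of Theorem \ref{main}(ii)}
Fix $H$, let $b=0$, and let $\alpha$ be as in Proposition \ref{facts}. Let $\eta>0$ be small in terms of $H$, $\alpha$ and $\eta_0$. Implicit constants may depend on $\eta$, but constants $C$ in factors $n^{C\eta}$ do not.

By Assumption \ref{A2} there is an open ball $U$ around $x_0$ with the following property. Whenever $e_k\in\spn\{c_q(x_0):q\in S\}$, there are $\beta_q\in C_b^\infty(\R^d)$ with
\begin{equation}\label{rep}
e_k=\sum_{q\in S}\beta_q(x)c_q(x),\qquad x\in U.
\end{equation}
Write $\bX=(X_{t_1},\dots,X_{t_n})$. Throughout this section $\varphi\in C_c^\infty(U^n)$ and $|\varphi|\le1$. We shall prove that
\begin{equation}\label{goal}
\sup_\varphi|E_H\varphi(\bX)-E_{H'}\varphi(\bX)|\longrightarrow0.
\end{equation}
This says that the restrictions of the two laws to $U^n$ are asymptotically equal in total variation. Hence
\[
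P_H(\bX\in\mathcal A)+P_{H'}(\bX\notin\mathcal A)\ge P_H(\bX\in U^n)-o(1)
\]
uniformly over Borel sets $\mathcal A$. The solution stays in $U$ if the rough path is small, uniformly in $\eps\le1$. So $P_H(\bX\in U^n)$ is bounded below by Proposition \ref{facts}, and \eqref{goal} implies (ii).

\subsection{Hidden variables}
We split off a finite-dimensional part of the noise and condition on the rest. Let $j_*$ satisfy $1\le2^{j_*}\Delta<2$. A \emph{dyadic interval} is an interval $[p2^j\Delta,(p+1)2^j\Delta]$ with $0\le j\le j_*$ and left endpoint in $[0,1)$.

For an interval $I$, let $\mathsf R_I$ rise linearly from $0$ to $1$ on $I$ and be constant on either side. Let $\mathsf T_I$ be the tent function of height one on $I$. Fix an integer $m_*>d+2/\eta$. Fix nonzero continuous piecewise linear functions $\phi^i_m$, for $i\le d$ and $m\le m_*$, with dyadic rational breakpoints, integral zero and pairwise disjoint supports in $(0,1)$. Put $\phi^i_{l,m}(t)=\phi^i_m((t-t_l)/\Delta)$ and $\bar H_i=\max(H_i,2/3)$.

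The \emph{hidden paths} $y_\nu$ are $n^{-2\eta}e_i$ times the following functions, for $i=1,\dots,d$:
\begin{itemize}
\item the \emph{ramps} $|I|^{\bar H_i}\mathsf R_I$, for dyadic $I$;
\item the \emph{tents} $|I|^{H_i}\mathsf T_I$, for dyadic $I$ with $|I|\ge2\Delta$;
\item the \emph{bumps} $\Delta^{H_i}\phi^i_{l,m}$, for $0\le l<n$ and $m\le m_*$.
\end{itemize}
Put $Y(\zeta)=\sum_\nu\zeta_\nu y_\nu$. If $i\ne j$, then $Y^i$ is affine on the support of $\phi^j_{l,m}$. Therefore
\begin{equation}\label{orth}
\int Y^i\,d\phi^j_{l,m}=0,\qquad i\ne j.
\end{equation}

\begin{lemma}\label{split}
Let $n$ be large and $\max_i|H''_i-H_i|\le\eta$. The noise with Hurst vector $H''$ can be realized on $[0,2]$ as $B=\omega+Y(\zeta)$. Here the $\zeta_\nu$ are independent standard normal variables, and $\omega$ is an independent centered Gaussian process with independent components.

The processes $\omega$ for $H$ and for $H'$ can be coupled so that their difference is $ge_k$. The process $g$ is Gaussian with stationary increments and is independent of $(\omega^i)_{i\ne k}$. Its spectral density is $O\big(\epsilon_n^2(\mathsf f_{H_k-\eta/2}+\mathsf f_{H_k+\eta/2})\big)$.
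\end{lemma}
\begin{proof}
Consider the component $i$. Choose $c>0$ so small that
\[
\mathsf f^0=c\min(\mathsf f_{H_i-\eta},\mathsf f_{H_i+\eta})\le\tfrac12\mathsf f_{H''_i}
\]
for all the allowed $H''$. We claim that the covariance of $Y^i$ is dominated by that of the process with spectral density $\mathsf f^0$. By duality it suffices to show that $\int|\widehat{\dot Y^i}|^2/\mathsf f^0\le o(1)|\zeta|^2$.

Let $y=\sum_p\zeta_p\phi(\cdot/h-p)$. Periodizing the Fourier integral gives
\[
\int|\hat{\dot y}(\xi)|^2|\xi|^{2\beta-1}d\xi\lesssim h^{-2\beta}\sum_p\zeta_p^2\ \cdot\ \sup_\xi\sum_{p\in\mathbb Z}|\hat{\dot\phi}(\xi+2\pi p)|^2|\xi+2\pi p|^{2\beta-1}.
\]
For tents and bumps, $|\hat{\dot\phi}|\lesssim\min(|\xi|,|\xi|^{-1})$. The supremum is then finite for $\beta=H_i\pm\eta$. For ramps, $|\hat{\dot\phi}|\lesssim\min(1,|\xi|^{-1})$, and it is finite for $\beta=\bar H_i+\eta$. This handles the frequencies $|\xi|\ge1$. For $|\xi|\le1$ we use $h^{\bar H_i}|\hat{\dot y}|\le h^{\bar H_i}\sum_p|\zeta_p|\lesssim|\zeta|$. There are $O(\log n)$ such families, so the integral is $O(n^{-2\eta}\log n)|\zeta|^2$. The claim follows.

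We can therefore write $\omega^i$ as a sum of two independent processes. The first does not depend on $H''$, and the second has spectral density $\mathsf f_{H''_i}-\mathsf f^0$. Build the second from the same white noise for $H$ and $H'$. Then $g$ has spectral density
\[
\Big(\sqrt{\mathsf f_{H'_k}-\mathsf f^0}-\sqrt{\mathsf f_{H_k}-\mathsf f^0}\Big)^2\lesssim\epsilon_n^2(1+\log^2|\xi|)(\mathsf f_{H_k}+\mathsf f_{H'_k}),
\]
which satisfies the stated bound.
\end{proof}

Call a Lipschitz path $\omega$ \emph{good} if it has the following two properties, with a fixed implicit constant.
\begin{enumerate}
\item[(G1)] For $s<t$ in the same cell, $|\omega^i_{s,t}|\lesssim|t-s|^{H_i-\eta}$ and $|\int_s^t\omega^i_{s,u}d\omega^j_u|\lesssim|t-s|^{2\alpha}$.
\item[(G2)] For all $j$ and $l$, the matrix $\big(\Delta^{-H_i}\int\omega^id\phi^j_{l,m}\big)$ has a right inverse of norm at most $n^\eta$. Its rows are indexed by the $i\notin\{j,k\}$ with $H_i\le2/3$, and its columns by $m\le m_*$.
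\end{enumerate}
Note that (G2) does not involve $\omega^k$.

Let $\omega^\delta$ be the polygonal interpolation with mesh $\delta\in\Delta2^{-\N}$ of the process in Lemma \ref{split}. It is good with probability $1-o(1)$, for all $\delta$ small enough in terms of $n$. Indeed, the covariance of $\omega$ is dominated by that of $B$. So its increments and areas satisfy the bounds of Proposition \ref{facts}(a), and (G1) follows from Kolmogorov's criterion. By \eqref{orth} and scaling, the matrix in (G2) converges as $\delta\to0$ to a nondegenerate Gaussian matrix whose law does not depend on $n$ or $l$. Its least singular value is below $x$ with probability $O(x^{m_*-d})$. A union bound gives (G2).

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. From now on the $\zeta_\nu$ are independent with density
\[
\pi(x)\propto e^{-x^2/2}\chi(x/\log n)^8.
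\]
Their joint law is $o(1)$-close to the Gaussian one in total variation, and is bounded by twice that law. The function $\mathsf s=-\pi'/\pi$ and its derivative are bounded in $L^4(\pi)$. On the support of the law, $Y^i$ has Lipschitz constant $O(\Delta^{H_i-1})$. So $\omega+Y$ satisfies (G1) whenever $\omega$ does.

For Lipschitz $\omega$, let $P_\omega\varphi$ be the expectation over $\zeta$ of $\varphi(\bX)$, where $X$ is driven by $\omega+Y(\zeta)$. For small $\delta$ we have $\omega^\delta+Y=B^\delta$. Proposition \ref{facts} thus gives, uniformly in $\varphi$,
\begin{equation}\label{approx}
E\varphi(\bX)=\lim_{\delta\to0}E\,P_{\omega^\delta}\varphi+o(1).
\end{equation}

\subsection{Perturbations that preserve the observations}
Fix a cell $[t_l,t_{l+1}]$, a starting point $x$ and a Lipschitz driver $z$. Let $X_s$ be the solution on the cell and $J_s$ its Jacobian with respect to $x$. The derivative of the endpoint with respect to $z$, in the direction $y$, is $\eps J_{t_{l+1}}\sigma(x)\Theta_l[y]$, where
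\[
\Theta_l[y]=\sum_j\int_{t_l}^{t_{l+1}}W_j(s)\,dy^j_s,\qquad W_j(s)=\sigma(x)^{-1}J_s^{-1}V_j(X_s).
\]
Define $\cR_l$ by
\begin{equation}\label{theta}
\Theta_l[y]=y_{t_l,t_{l+1}}+\eps\sum_{i\ne j}c_{ij}(x)\int_{t_l}^{t_{l+1}}z^i_{t_l,s}\,dy^j_s+\cR_l[y].
\end{equation}
We write $|y|_l$ for the total variation of $y$ on the cell.

\begin{lemma}\label{cell}
Let $z$ satisfy (G1). The following bounds are uniform in $x$.
\begin{enumerate}
\item[(a)] $|\cR_l[y]|\lesssim\Delta^{2\alpha}|y|_l$. The same holds for its first three derivatives with respect to $z$, in directions $y'$ with $|y'|_l\le\Delta^\alpha$.
\item[(b)] Suppose that $|g_{s,t}|\le\kappa|t-s|^\alpha$ and $|\int_s^tz^i_{s,u}dg_u|\le\kappa|t-s|^{2\alpha}$ on the cell, for $i\ne k$. Then $|\cR_l[ge_k]|\lesssim\kappa\Delta^{3\alpha}$. The same holds for its first derivative in directions with Lipschitz constant at most $\Delta^{\alpha-1}$.
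\end{enumerate}
\end{lemma}
\begin{proof}
We have
\[
dW_j=\eps\sum_{i\ne j}\sigma(x)^{-1}J^{-1}[V_i,V_j](X)\,dz^i,\qquad W_j(t_l)=e_j.
\]
The processes $X,J,J^{-1}$ and their derivatives in the directions $y'$ solve a system with smooth coefficients driven by $(z,y')$. On the cell, this driver has $1/\alpha$-variation rough path norm $O(\Delta^\alpha)$. So the solution stays bounded, and its first order Taylor expansion has error $O(\Delta^{2\alpha})$; see \cite[Chapter 10]{FV}. In particular,
\[
W_j(s)-e_j-\eps\sum_{i\ne j}c_{ij}(x)z^i_{t_l,s}
\]
and its derivatives are $O(\Delta^{2\alpha})$. This gives (a).

In (b), $W_k$ and its derivative are controlled rough paths with bounded norms. Their Gubinelli derivatives involve only $z^i$ and $y'^i$ with $i\ne k$. The integrals of these components against $g$ are $O(\kappa|t-s|^{2\alpha})$, by hypothesis for $z^i$ and by partial integration for $y'^i$. So (b) is the remainder estimate for rough integrals \cite[Theorem 4.10]{FH}.
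\end{proof}

Two operations will be used repeatedly. Suppose that $\omega$ is good, and that $z=\omega+\tau ge_k+Y(\zeta)$ satisfies (G1).

\medskip\noindent
\textbf{(A) Producing a bracket.} Let $j=k$ or $H_k>2/3$. Let $i\notin\{j,k\}$ with $H_i\le2/3$, and let $\vartheta\in\R$. By (G2) and \eqref{orth}, there is a combination $y$ of the bumps of component $j$ in the cell such that
\[
\eps\int z^{i'}dy^j=\vartheta1_{\{i'=i\}}\qquad\text{for all }i'\ne j\text{ with }H_{i'}\le2/3.
\]
Its coefficient vector $u$ is $\vartheta$ times a function of $(\omega^{i'})_{i'\ne k}$, and
\begin{equation}\label{opA}
|u|\le\frac{n^{3\eta}|\vartheta|}{\eps\Delta^{H_i+H_j}},\qquad
\Theta_l[y]-\vartheta c_{ij}(x)=\eps\sum_{i'\ne j,\ H_{i'}>2/3}c_{i'j}(x)\int z^{i'}dy^j+\cR_l[y].
\end{equation}
Since $|y|_l\lesssim\Delta^{H_j}|u|$, the right side of the identity is $O(\Delta|u|)$.

\medskip\noindent
\textbf{(B) Removing an error.} The matrix with columns $\Theta_l[\mathsf R_{[t_l,t_{l+1}]}e_i]$ is $\mathrm{Id}+O(\Delta^\alpha)$. So every $\cE\in\R^d$ equals $\Theta_l[y]$ for a unique combination $y$ of the $d$ ramps of the cell. Its coefficients are $O(|\cE|/\Delta)$. The inverse matrix has bounded derivatives in the directions of Lemma \ref{cell}(a).

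\medskip
Let $l(\nu)$ be the first cell on which $y_\nu$ is not constant. For each $l$ there are $O(\log n)$ indices with $l(\nu)=l$. Let $\cG_l$ be generated by the $\zeta_\nu$ with $l(\nu)<l$. For fixed $\omega$, the observation $X_{t_l}$ is $\cG_l$-measurable.

\begin{definition}
Smooth functions $u_\nu(x_1,\dots,x_n,\tau,\zeta)$ \emph{compensate} $g$ if the following two conditions hold. First, $u_\nu$ depends only on $\tau$, on the $x_l$ with $l\le l(\nu)$, and on the $\zeta_{\nu'}$ with $l(\nu')\le l(\nu)$. Second, for the starting point $x_l$ and the driver $z=\omega+\tau ge_k+Y(\zeta)$,
\[
\Theta_l\Big[ge_k-\sum_\nu u_\nu y_\nu\Big]=0\qquad\text{for all }l,\text{ whenever }(x_1,\dots,x_n)\in U^n.
\]
\end{definition}
For such $u$, with all partial derivatives taken at fixed $x$, put
\[
\cD=\partial_\tau-\sum_\nu u_\nu\partial_{\zeta_\nu},\qquad S_l=\sum_{l(\nu)=l}\big(u_\nu\mathsf s(\zeta_\nu)-\partial_{\zeta_\nu}u_\nu\big),\qquad S=\sum_lS_l,\qquad T=S^2+\cD S.
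\]
Under expectations, these functions are evaluated at $x=\bX$.

\begin{lemma}\label{score}
If $u$ compensates $g$, then
\[
\partial_\tau P_{\omega+\tau ge_k}\varphi=E_\zeta[\varphi(\bX)S],\qquad\partial^2_\tau P_{\omega+\tau ge_k}\varphi=E_\zeta[\varphi(\bX)T].
\]
The $S_l$ are martingale differences. If $u_\nu=0$ unless $l'\le l(\nu)<l''$, then $T$ is $\cG_{l''}$-measurable and $E_\zeta[T\,|\,\cG_{l'}]=0$.

Suppose further that $|u_\nu|+|\partial_{\zeta_\nu}u_\nu|\lesssim\varrho_{l(\nu)}$, where $\varrho_l$ is $\cG_l$-measurable. Then $\|S\|_{L^4}^2\lesssim(\log n)^2\sum_l\|\varrho_l\|_{L^4}^2$. If also $|\cD u_\nu|+|\cD\partial_{\zeta_\nu}u_\nu|\lesssim\varrho_{l(\nu)}^2$, then $\|T\|_{L^2}$ satisfies the same bound.
\end{lemma}
\begin{proof}
Substitute $x=\bX(\tau,\zeta)$ in the coefficients of $\cD$. By induction on $l$, the resulting vector field annihilates every $X_{t_l}$ on the set $\{\bX\in U^n\}$. The substitution does not change the divergence, because $X_{t_l}$ does not depend on $\zeta_\nu$ for $l\le l(\nu)$. If $G(x,\tau,\zeta)$ has compact $x$-support in $U^n$, integration by parts in $\zeta$ therefore gives
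\[
\partial_\tau E_\zeta G=E_\zeta[\cD G+SG].
\]
Apply this to $G=\varphi$ and to $G=\varphi S$. There are no boundary terms, since $\pi$ and $\pi\mathsf s$ are smooth with compact support.

Now freeze $x$, and let $E_l$ denote integration over the $\zeta_\nu$ with $l(\nu)=l$. Then $E_lS_l=0$ identically. Split $\cD S_l=\cD'S_l-\sum_{l(\nu)=l}u_\nu\partial_{\zeta_\nu}S_l$, where $\cD'$ involves only $\tau$ and the earlier variables. The operator $\cD'$ commutes with $E_l$, so $E_l\cD'S_l=0$. Integration by parts in the other term gives $E_l[S_l^2+\cD S_l]=0$. These functions depend on $x$ only through $x_0,\dots,x_l$. Hence
\[
T=\sum_l\Big(S_l^2+\cD S_l+2S_l\sum_{l'<l}S_{l'}\Big)
\]
is a sum of martingale differences, and so is $S$.

The bound for $S$ is Burkholder's inequality. The bound for $T$ then follows from the triangle inequality and
\[
\cD S_l=\sum_{l(\nu)=l}\big(\mathsf s(\zeta_\nu)\cD u_\nu-u_\nu^2\,\mathsf s'(\zeta_\nu)-\cD\partial_{\zeta_\nu}u_\nu\big).\qedhere
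\]
\end{proof}

\subsection{First and second order bounds}
\begin{lemma}\label{order1}
Let $\omega$ be good and $\kappa\le1$. Let $g$ be Lipschitz on $[0,2]$, with $g_0=0$ and $|g_{s,t}|\le\kappa|t-s|^{H_k-\eta}$. Suppose that $|\int_s^t\omega^i_{s,u}dg_u|\le\kappa|t-s|^{H_i+H_k-2\eta}$ within cells, for $i\ne k$. Then
\[
|P_{\omega+ge_k}\varphi-P_\omega\varphi|\lesssim\kappa\,n^{1/2+C\eta}.
\]
\end{lemma}
\begin{proof}
The driver $z$ satisfies (G1) for all $\tau\in[0,1]$. By its Schauder expansion, the interpolation $g^\Delta$ is on $[0,1]$ a combination of the tents and the longest ramp of component $k$. The coefficients are constants of size $O(\kappa n^{3\eta})$.

The rest $\bar g=g-g^\Delta$ vanishes at the observation times. Within cells, $\bar g$ satisfies the hypotheses on $g$ up to a constant, with $z^i$ in place of $\omega^i$. By \eqref{theta} and Lemma \ref{cell}(b),
\[
\Theta_l[\bar ge_k]=\sum_{i\ne k}\vartheta_ic_{ik}(x_l)+O(\kappa\Delta),\qquad\vartheta_i=\eps\int_{t_l}^{t_{l+1}}z^i_{t_l,s}d\bar g_s=O(\eps\kappa\Delta^{H_i+H_k-2\eta}).
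\]
If $H_i>2/3$, then $\vartheta_i=O(\kappa\Delta)$. We cancel the other terms $\vartheta_ic_{ik}$ by (A) with $j=k$, and the total remaining error by (B). This defines a compensating $u$ with $|u_\nu|\lesssim\kappa n^{5\eta}$.

Differentiation in $\zeta_\nu$ preserves the bound for $\vartheta_i$, which is affine in $\zeta$. By Lemma \ref{cell} it also preserves the bounds for the errors. So Lemma \ref{score} applies with $\varrho_l=\kappa n^{5\eta}$. Integrate over $\tau\in[0,1]$.
\end{proof}

For $H_k\le2/3$ this already proves \eqref{goal}. Indeed, let $g$ be as in Lemma \ref{split}. Its covariance is dominated by $O(\epsilon_n^2)$ times the sum of two fractional Brownian covariances. By Proposition \ref{facts}(a) and Kolmogorov's criterion, $\omega^\delta$ and $g^\delta$ satisfy the hypotheses of Lemma \ref{order1} with $\kappa=\epsilon_nn^\eta$, with probability $1-o(1)$. Since $n_k=n$, the resulting bound is $n^{-\eta_0+C\eta}\to0$. Now use \eqref{approx}.

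From now on $H_k>2/3$. For $h\in[\Delta,1]$, an \emph{$h$-ramp} is a nondecreasing Lipschitz function $g$ on $[0,1]$ with the following properties.
\begin{itemize}
\item Its derivative vanishes outside a block of consecutive cells of total length at most $3h$.
\item It has slope $h^{H_k-1}$ on every cell of the block other than the first and the last.
\item On those two cells its increments are at most $\Delta h^{H_k-1}$.
\end{itemize}
Put
\[
v(h)=\Big(\frac{h^{H_k}}{M_k(h)}\Big)^2,\qquad\Lambda=1+\max_{l<l'}\frac{|X_{t_{l'}}-X_{t_l}|}{|t_{l'}-t_l|^{1/3}}.
\]

\begin{lemma}\label{order2}
Let $\omega$ be good and let $g$ be an $h$-ramp. Near $\tau=0$, the function $g$ is compensated by some $u$ that involves only hidden paths of its block. At $\tau=0$,
\[
\|S\|_{L^4(\zeta)}^2+\|T\|_{L^2(\zeta)}\lesssim n^{C\eta}\,v(h)\,\|\Lambda\|^2_{L^4(\zeta)}.
\]
\end{lemma}
\begin{proof}
Write $M=M_k(h)$, $v=v(h)$ and $g_l=g_{t_l,t_{l+1}}$. Suppose first that $M>h^{H_k}$. We use \eqref{rep} for the set of sources with $a_q(h)\ge M$. This set does not contain $k$, so it contains a pair. By \eqref{basic}, each of its pairs satisfies $H_i+H_j<H_k$, and so $H_i,H_j<2/3$. With $M'=M(\Delta/h)^{1/2}$, we have for the sources in this set
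\begin{equation}\label{levels}
M'\le\eps\Delta^{H_i+H_j}\le\Delta^{2/3},\qquad M^2\le h\Delta^{1/3},\qquad M\le h^{\bar H_i}.
\end{equation}
The last inequality, for single indices $i$, uses $M\le h^{2/3}$. Put
\[
\varrho=n^{3\eta}\Delta h^{H_k-1}/M'=n^{3\eta}(v\Delta/h)^{1/2}.
\]
Then $g_l\le\Delta^{2/3}\varrho$, and the sum of $\varrho^2$ over the cells of the block is $O(n^{6\eta}v)$. We build $u$ from three parts.

\emph{Brackets.} In each cell and for each pair, apply (A) with $\vartheta=\beta_{ij}(x_l)g_l$. By \eqref{opA} and \eqref{levels}, the coefficients are $O(\varrho)$.

\emph{Increments.} For each single index $i$ we produce the path in component $i$ that is linear on cells and has increments $\beta_i(x_l)g_l$. On the two end cells we use the ramps of those cells. Let $I_0$ be the union of the other cells of the block. For a dyadic interval $I\subset I_0$, let $x_I$ be the variable $x_l$ at its left endpoint, and let $\hat I$ be its parent. We give the ramp of $I$ the slope
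\[
h^{H_k-1}\big(\beta_i(x_I)-\beta_i(x_{\hat I})1_{\{\hat I\subset I_0\}}\big).
\]
On every cell of $I_0$ these slopes telescope to $h^{H_k-1}\beta_i(x_l)$.

The end cells and the $O(\log n)$ maximal intervals have coefficients $O(n^{2\eta}h^{H_k-\bar H_i})$. By \eqref{levels} this is $O(n^{2\eta}v^{1/2})$. Every other $I$ has a coefficient of size $O(n^{2\eta}h^{H_k-1}\Lambda|I|^{1/3})$, and there are $O(h/|I|)$ intervals of each length. So the squares of their $L^4$ norms add up to
\[
O\big(n^{4\eta}h^{2H_k-1}\Delta^{-1/3}\|\Lambda\|_{L^4}^2\big)=O\big(n^{4\eta}v\|\Lambda\|_{L^4}^2\big),
\]
again by \eqref{levels}. At fixed $x$, the coefficients of these first two parts depend neither on $\tau$ nor on $\zeta$.

\emph{Errors.} Let $y^{\rm br}$ and $y^{\rm inc}$ be the two paths just built, and put $y=ge_k-y^{\rm inc}$. Then $|y|_l\lesssim g_l$. By \eqref{theta},
\[
\Theta_l[y-y^{\rm br}]=g_l\Big(e_k-\sum_q\beta_q(x_l)c_q(x_l)\Big)+\cE_l,
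\]
where $\cE_l$ equals
\[
\eps\sum_{i\ne j}c_{ij}(x_l)\int_{t_l}^{t_{l+1}}z^i_{t_l,s}dy^j_s+\cR_l[y]
\]
minus the errors in \eqref{opA}. The term in parentheses vanishes for $x_l\in U$. For all $x_l$ we have $|\cE_l|\lesssim\Delta^\alpha g_l+\Delta\varrho\lesssim\Delta\varrho$. We cancel $\cE_l$ by (B), with coefficients $u''=O(\varrho)$. The sum of the three parts compensates $g$.

It remains to differentiate $u''$. At fixed $x$, it depends on $(\tau,\zeta)$ only through the increments of $z$ on the cell. The operator $\partial_{\zeta_\nu}$ moves $z$ in a direction of variation $O(\Delta^\alpha)$. The operator $\cD$ moves it in the direction $ge_k-\sum_\nu u_\nu y_\nu$, whose variation on the cell is $O(g_l+\Delta^\alpha\varrho)=O(\Delta^\alpha\varrho)$.

By Lemma \ref{cell}(a), applying $\partial_{\zeta_\nu}$ therefore preserves our bound for each term of $\cE_l$, and applying $\cD$ multiplies it by $\varrho$. The only terms not covered by this argument are the integrals $\int z^{i'}dy^j$ with $H_{i'}>2/3$ in \eqref{opA}. By \eqref{orth} they do not depend on $\zeta$, and their $\tau$-derivatives are $O(g_l\Delta^{1/3}\varrho)=O(\Delta\varrho^2)$. We conclude that
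\[
|u''|+|\partial_{\zeta_\nu}u''|\lesssim\varrho,\qquad|\cD u''|+|\cD\partial_{\zeta_\nu}u''|\lesssim\varrho^2.
\]
Apply Lemma \ref{score}, where on the block $\varrho_l$ is $\varrho$ plus the largest absolute value of an increment coefficient with $l(\nu)=l$. This proves the lemma when $M>h^{H_k}$.

If $M=h^{H_k}$, then $v=1$. We use the same construction with $\beta_k\equiv1$ and all other $\beta_q\equiv0$. Only the end cells and the maximal intervals have nonzero coefficients, and these are $O(n^{2\eta})$. The path $y$ is constant on $I_0$, so $\cE_l=0$ there. On the two end cells $g_l\le\Delta^{H_k}\le\Delta^{2/3}$, so the bounds for $u''$ hold with $\varrho=1$.
\end{proof}

\subsection{Summation over the scales}
Fix a mesh $\delta_0\in\Delta2^{-\N}$ of order $n^{-4/\eta}$. For $\delta\le\delta_0$, the $(H_k-\eta)$-H\"older norm of $\omega^{k,\delta_0}-\omega^{k,\delta}$ is $O(\delta_0^{\eta/2})$ in every $L^p$. By Young's inequality, this difference satisfies the hypotheses of Lemma \ref{order1} with $\kappa=1/n$, with probability $1-o(1)$. So in \eqref{approx} we may interpolate the $k$th component with mesh $\delta_0$, at a cost $o(1)$, under both $H$ and $H'$.

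We now drop the meshes from the notation. Then $\omega^k$ is a Gaussian vector whose dimension is polynomial in $n$. Define
\[
\Psi(\omega^k)=\prod_{s<t}\chi\big(\omega^k_{s,t}/|t-s|^{H_k-\eta}\big),
\]
where the product is over the pairs of points of $\delta_0\N$ lying in a common cell. Let $\Omega_0$ be the event that the other components satisfy (G1) and (G2). On $\Omega_0$ and on the support of $\Psi$, the path $\omega$ is good, by Young's inequality.

For $\beta\in[H_k,H'_k]$, let $E_\beta$ denote the expectation when the $k$th Hurst index is $\beta$. Uniformly in $\beta$, the probability that some argument of $\chi$ leaves $(-1,1)$ is smaller than any power of $1/n$. So it suffices to prove that
\[
\Phi(\beta)=E_\beta\big[1_{\Omega_0}\Psi(\omega^k)P_\omega\varphi\big]
\]
satisfies, uniformly in $\varphi$ and $\delta$,
\begin{equation}\label{last}
|\Phi'(\beta)|\lesssim n^{C\eta}n_k^{1/2}.
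\end{equation}
Indeed, this gives $|\Phi(H'_k)-\Phi(H_k)|\lesssim n^{C\eta-\eta_0}\to0$.

For $\beta>1/2$, the covariance of the increments of fractional Brownian motion is
\begin{equation}\label{cov}
c(\beta)\int_0^\infty r^{2\beta-2}\int_\R\mathsf R_{[s,s+r]}\otimes\mathsf R_{[s,s+r]}\,ds\,dr,\qquad c(\beta)=\beta(2\beta-1)(2-2\beta)(3-2\beta).
\end{equation}
To check this, note that its mixed derivative at $(t,t')$ is
\[
c(\beta)\int_0^\infty r^{2\beta-4}(r-|t-t'|)_+\,dr=\beta(2\beta-1)|t-t'|^{2\beta-2}.
\]
The covariance of $\omega^k$ is the interpolation of \eqref{cov} minus the covariance of $Y^k$, and the latter does not depend on $\beta$. Let $\partial_{r,s}$ be the derivative with respect to $\omega^k$ in the direction of the interpolation of $\mathsf R_{[s,s+r]}$. The Gaussian interpolation formula gives
\begin{equation}\label{interp}
\Phi'(\beta)=\frac12\int_0^\infty\partial_\beta\big(c(\beta)r^{2\beta-2}\big)\int_{-r}^1E_\beta\big[1_{\Omega_0}\partial_{r,s}^2(\Psi P_\omega\varphi)\big]\,ds\,dr.
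\end{equation}
Put $h=\min(\max(r,\Delta),1)$. On $[0,1]$, the direction of $\partial_{r,s}$ is $h^{-H_k}/\max(r,1)$ times an $h$-ramp.

Consider first the terms in which a derivative falls on $\Psi$. For good $\omega$ we have $\Lambda\lesssim n$. By Lemmas \ref{score} and \ref{order2}, these terms are bounded by a power of $n$ times $\max(r,1)^{-2}$. They vanish outside an event of superpolynomially small probability. Since $1/2<\beta<1$, their contribution to \eqref{interp} is $o(1)$.

For the main term, note that $E_\beta E_\zeta\Lambda^4\lesssim1$. Indeed, the law of $\zeta$ is at most twice the Gaussian law. Under the latter, each component of $\omega+Y$ is an interpolation of the corresponding component of $B$. So Proposition \ref{facts} applies, with Young's inequality for the integrals involving component $k$.

Let $r\le1$. Split the $s$-integral into the lattices $s+4h\mathbb Z$ with $s\in[0,4h)$. One lattice gives $O(1/h)$ nonconstant $h$-ramps, and their blocks are disjoint. By Lemma \ref{score}, the corresponding variables $T$ are orthogonal given $\omega$. Lemma \ref{order2} and the definition of $n_k$ yield
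\[
\Big|\int_{-r}^1E_\beta\big[1_{\Omega_0}\Psi\,\partial_{r,s}^2P_\omega\varphi\big]ds\Big|\lesssim h\cdot h^{-2H_k}\cdot n^{C\eta}h^{-1/2}v(h)\le n^{C\eta}\,h^{1-2H_k}\,n_k^{1/2}.
\]
For $r>1$, the triangle inequality bounds the same integral by $O(n^{C\eta}r^{-1})$. Inserting these bounds in \eqref{interp}, we obtain
\[
|\Phi'(\beta)|\lesssim n^{C\eta}n_k^{1/2}\int_0^1(1+|\log r|)\,r^{2\beta-2}\max(r,\Delta)^{1-2H_k}dr+n^{C\eta}\int_1^\infty(1+\log r)\,r^{2\beta-3}dr+o(1).
\]
The first integral is $O(\log^2n)$ and the second is bounded. This proves \eqref{last}, and with it \eqref{goal} and Theorem \ref{main}.\qed

\end{document}
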